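# Variational Decomposition of Monotone Operators

Claude

*Autonomous unpublished manuscript*

We ask which maximal monotone operators are the variational sum, in the sense of Attouch, Baillon and Théra, of a subdifferential and a skew-adjoint linear operator. In a separable real Hilbert space of infinite dimension all of them are, and one convex function serves for all, although the domains of the two summands may have to be disjoint. The proof rests on a description of the maximal monotone operators $A+_vK$, with $K$ skew-adjoint, which is valid whenever a projection of infinite rank makes the resolvent of $A$ compact. For densely defined linear operators, with $A$ unbounded, this description reduces to an inequality between quadratic forms. In particular, on such a space every densely defined linear maximal monotone operator is the variational sum of two skew-adjoint operators.

*Keywords:* maximal monotone operator, variational sum, Yosida approximation, graph-convergence, skew-adjoint operator, Borwein–Wiersma decomposition, product formula.

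*2020 Mathematics Subject Classification:* 47H05, 47B44, 47H20.

## 1. Variational decomposition, an introduction

Let $H$ be a separable real Hilbert space of infinite dimension. We identify operators with their graphs. Two kinds of maximal monotone operators are elementary: the subdifferentials $\partial f$ of convex lower semicontinuous proper functions, and the skew-adjoint linear operators $K=-K^*$. A monotone matrix is the sum of one operator of each kind. Decompositions $C=\partial f+K$ of more general operators were studied by Borwein and Wiersma [5], following Asplund [1], and they seldom exist. Take for instance orthonormal vectors $e_1,e_2$ and

$$Cx:=x+\sin(\langle x,e_2\rangle)\,e_1. \tag{1.1}$$

This operator is Lipschitz continuous and strongly monotone. It is not of the form $\partial f+K$, because the skew part of its derivative is not constant. Even a linear maximal monotone operator decomposes only if $D(C)\subseteq D(C^*)$, as shown by Bauschke, Wang and Yao [4].

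These obstructions concern the pointwise sum. Attouch, Baillon and Théra [3] replaced that sum by the *variational sum*

$$A+_vB:=\liminf\,(A_\lambda+B_\mu).$$

Here $A_\lambda:=\{(a+\lambda p,\,p)\mid (a,p)\in A\}$ is the Yosida approximation, and the lower limit of the graphs is taken as $(\lambda,\mu)\to(0,0)$ with $\lambda,\mu\ge0$ and $\lambda+\mu>0$. They proved that $A+_vB=\overline{A+B}$ when the latter is maximal monotone, and that $\partial f+_v\partial g=\partial(f+g)$ when $f+g$ is proper. Thus two subdifferentials give a subdifferential. We examine what happens when one summand is of the other elementary kind:

*Which maximal monotone operators can be written $\partial f+_vK$ with $K$ skew-adjoint? More generally, for a given $A$, which can be written $A+_vK$?*

We answer the second question in section 4 for every maximal monotone $A$ such that $Q(I+A)^{-1}$ is compact for some orthogonal projection $Q$ of infinite rank. For such an $A$, a maximal monotone operator is of the form $A+_vK$ if and only if it is the graph-limit of $A+P(t)$ along a continuous path of bounded linear monotone operators $P(t)$. So requiring the second summand to be skew-adjoint is no more restrictive than requiring it to be linear.

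Section 5 treats densely defined linear maximal monotone operators $A$ and $C$, with $A$ unbounded. The equation $A+_vK=C$ then has a skew-adjoint solution exactly when $\langle Cx,x\rangle$ dominates the lower semicontinuous hull of $\langle Ax,x\rangle$. If $A$ is itself skew-adjoint, this condition always holds.

Section 6 answers the first question. We construct one convex function $f$ such that

$$\textit{every maximal monotone operator on } H \textit{ equals } \partial f+_vK \textit{ for some skew-adjoint } K.$$

For operators which contain $(0,0)$ and dominate an unbounded closed quadratic form, we also obtain a decomposition whose two domains meet. Section 7 shows that this is impossible for (1.1). We end with the Schrödinger equation, where our results give a product of imaginary resolvents converging to the heat semigroup.

The mechanism is the following. The Yosida approximation of a skew-adjoint operator dissipates, since $\langle K_\mu x,x\rangle=\mu\|K_\mu x\|^2$, and this dissipation need not vanish in the limit. Directions in which $A$ is very large behave like hidden variables. By coupling them to the other directions, $K$ produces an effective monotone operator which varies with the regularization parameter. These directions belong to $H$, however, and the limit must be correct on them too. They must therefore be replaced indefinitely by more remote ones, without loss of accuracy at any intermediate value of the parameter.

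The variational sum was extended to reflexive spaces by Revalski and Théra [17]. García [11] proved that it contains the pointwise sum, and García and Lassonde [12] that it is representable by a convex function. To our knowledge its range has not been studied. Krauss [15], Fitzpatrick [10] and Ghoussoub [13] represent monotone operators by functions of twice as many variables, whereas our identity holds in $H$ itself. Generalized sums of skew-adjoint operators defined by product formulas go back to Chernoff [8] and Lapidus [16]. In a related direction, Shugart [19] recently found two nonlinear acyclic operators in the plane whose pointwise sum is a nonconstant gradient.

## 2. Graph-convergence, skew-adjoint relations, linear perturbations

Throughout, $H$ is separable and of infinite dimension. In sections 2 to 5 and in section 8 the scalar field $\mathbb K$ may be $\mathbb R$ or $\mathbb C$. "Linear" then means $\mathbb K$-linear, and $\langle\cdot,\cdot\rangle$ is the real part of the scalar product. We write $J^A_\lambda:=(I+\lambda A)^{-1}$ and $J^A:=J^A_1$. We denote by $\mathcal M$ the convex cone of bounded linear monotone operators, with the norm topology.

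For maximal monotone operators $A^k$ and $A$, the following are equivalent (see [2] or [3; section 3]):

- $A^k$ graph-converges to $A$;
- $A\subseteq\liminf A^k$;
- $J^{A^k}\to J^A$ pointwise.

We then write $A^k\to A$. We also use two facts from [6]. Adding an everywhere defined Lipschitz monotone operator preserves maximality, and $J^A_\lambda x\to x$ as $\lambda\to0$ for $x\in\overline{D(A)}$.

A *skew-adjoint relation* is a set

$$K=\left\{\left(\tfrac12(y+\Theta y),\ \tfrac12(y-\Theta y)\right)\ \middle|\ y\in H\right\},$$

where $\Theta=2J^K-I$, its Cayley transform, is unitary. It is maximal monotone, and $\langle q,b\rangle=0$ for $(b,q)\in K$. It is a *skew-adjoint operator*, in the usual single-valued sense, exactly when its domain is dense. For $\eta>0$ we have $K_\eta\in\mathcal M$ and

$$\langle K_\eta x,x\rangle=\eta\|K_\eta x\|^2,\qquad \|J^{K_\eta}-J^K\|\le\eta. \tag{2.2}$$

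To check the last inequality, let $x+q=z$ with $q=K_\eta x$. Then $\|q\|\le\|z\|$ and $J^K(z-\eta q)=x-\eta q$, so that $x-J^Kz=\eta(I-J^K)q$.

**Lemma 2.1.** *Let $A^k\to A$ be maximal monotone operators, let $\lambda_k\to\lambda$ in $[0,\infty)$ and $z_k\to z$, and let $M_k,M\in\mathcal M$ with $\sup\|M_k\|<\infty$. Put $u:=(I+A_\lambda+M)^{-1}z$. If $M_ku\to Mu$, then*

$$(I+A^k_{\lambda_k}+M_k)^{-1}z_k\to u.$$

**Proof.** Write $u=a+\lambda p$ with $(a,p)\in A$ and $u+p+Mu=z$. Take $(a_k,p_k)\in A^k$ tending to $(a,p)$, and set $u_k:=a_k+\lambda_kp_k$. Then $p_k\in A^k_{\lambda_k}u_k$, $u_k\to u$ and $u_k+p_k+M_ku_k\to z$. The result follows because resolvents are nonexpansive. □

The next lemma reduces the two parameters of the variational sum to one.

**Lemma 2.2.** *Let $A,B,C$ be maximal monotone, with $D(C)\subseteq\overline{D(A)}$. If $A_\nu+B\to C$ as $\nu\to0^+$, then $A+_vB=C$.*

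**Proof.** Fix $z\in H$ and put $\nu:=\lambda+\mu$. Consider the solutions of

$$u+p+q=z,\quad p\in A_\lambda u,\ q\in B_\mu u,\qquad\qquad v+p'+q'=z,\quad p'=A_\nu v,\ q'\in Bv.$$

By assumption $v\to J^Cz\in\overline{D(A)}$. Hence $\nu p'=v-J^A_\nu v\to0$, and so $\nu q'\to0$.

Set $e:=u-v$ and $g:=p-p'$, so that $q-q'=-e-g$. The monotonicity of $A$ and $B$ gives

$$\langle g,\,e-\lambda p+\nu p'\rangle-\langle e+g,\,e-\mu q\rangle\ge0.$$

Since $p+q=z-u$, this reads $\|e\|^2+\nu\|g\|^2\le\mu\langle q,e\rangle+\mu\langle g,z-u\rangle$. The right-hand side equals $\mu\langle q',e\rangle-\mu\|e\|^2+\mu\langle g,z-v-2e\rangle$. As $\mu\le\nu$, we obtain

$$\|e\|^2\le\nu\|q'\|\,\|e\|+\tfrac\nu4\|z-v-2e\|^2.$$

Therefore $e\to0$, and $u\to J^Cz$ as $(\lambda,\mu)\to(0,0)$. □

Paths in $\mathcal M$ will be obtained by interpolation.

**Lemma 2.3.** *Let $A$ be an operator, let $(x_j,y_j)_{j\ge1}$ be a sequence in $H\times H$, and let $t_1<t_2<\cdots$ tend to $\infty$. Let $a_j,p_j,c_j:[t_j,\infty)\to H$ be continuous curves with*

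$$(a_j(t),p_j(t))\in A,\qquad a_j(t)\to x_j,\qquad p_j(t)+c_j(t)\to y_j\quad(t\to\infty).$$

*Assume that, for each $m$ and each $t\in[t_m,t_{m+1}]$,*

$$\Big\langle\sum_{i\le m}\gamma_ic_i(t),\ \sum_{j\le m}\gamma_ja_j(t)\Big\rangle>0\qquad\text{for all }\gamma\in\mathbb K^m\setminus\{0\}. \tag{2.3}$$

*Then there is a continuous path $P:[0,\infty)\to\mathcal M$ such that $\liminf_{t\to\infty}(A+P(t))$ contains every $(x_j,y_j)$.*

**Proof.** On $[t_m,t_{m+1}]$ the vectors $a_1,\dots,a_m$ are linearly independent, by (2.3). Let $\Pi$ be the orthogonal projection onto their span, and define $T=T\Pi$ by $Ta_j=c_j$. The operator $P:=T-T^*(I-\Pi)$ depends continuously on $t$, sends $a_j$ to $c_j$, and satisfies $\langle Px,x\rangle=\langle T\Pi x,\Pi x\rangle\ge0$.

At time $t_{m+1}$ two operators have been defined. Both send $a_j$ to $c_j$ for $j\le m$, and so do their convex combinations. We insert the segment joining them. Along the resulting path, $(a_j,p_j+c_j)\in A+P$ from some time on, for each $j$. □

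## 3. Partially compact resolvents and conservative realization

**Definition 3.1.** A maximal monotone operator $A$ has a *partially compact resolvent* if there is an orthogonal projection $Q$ of infinite rank such that $QJ^A$ maps bounded sets to relatively compact sets.

Let $W:=\ell^2$ and $\hat H:=H\oplus W$. We extend $A$ to the maximal monotone operator

$$\hat A:=\{((a,0),(p,w))\mid (a,p)\in A,\ w\in W\}.$$

Thus $J^{\hat A}(x,w)=(J^Ax,0)$, and $\hat A_\lambda(x,w)=(A_\lambda x,w/\lambda)$ for $\lambda>0$. The next lemma is a nonlinear form of an argument familiar from Weyl–von Neumann theory.

**Lemma 3.2.** *If $A$ has a partially compact resolvent, there are unitary operators $U_k:\hat H\to H$ such that $U_k^*x\to(x,0)$ for every $x\in H$, and $U_k^*AU_k\to\hat A$.*

**Proof.** Take an orthonormal basis of the range of $Q$. Let $H_k$ be the closed span of its vectors of index at least $k$, and let $Q_k$ be the projection onto $H_k$. Then $Q_k\to0$ pointwise, and $Q_kJ^A\to0$ uniformly on bounded sets.

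Let $U_k$ be the identity on $H\ominus H_k$, and let it map $H_k\oplus W$ unitarily onto $H_k$. Then $U_k(x,w)=x+h_k$, with $h_k\in H_k$ and $\|h_k\|\le2\|Q_kx\|+\|w\|$. Taking $w=0$ gives the first assertion. Since $J^A$ is firmly nonexpansive,

$$\|J^A(x+h_k)-J^Ax\|^2\le\langle h_k,\ Q_kJ^A(x+h_k)-Q_kJ^Ax\rangle\to0.$$

Hence $U_k^*J^AU_k(x,w)\to(J^Ax,0)$. □

We now encode a whole path of monotone operators in one skew-adjoint relation on $\hat H$. Part b) of the proof is the classical conservative realization of a holomorphic function with positive real part; see [21] and [9].

**Lemma 3.3.** *Let $N:[0,1]\to\mathcal M$ be continuous, and let $\delta,\nu_0>0$. There are a continuous map $F:[0,\infty)\to\mathcal M$, linear maps $\Gamma_\nu:H\to W$ for $\nu>0$, and a skew-adjoint relation $\hat K$ on $\hat H$ with the following properties.*

(i) *Every $F(\nu)$ is within $\delta$ of $N([0,1])$. Moreover $\|F(0)-N(1)\|\le\delta$, and $\|F(\nu)-N(0)\|\le\delta$ for $\nu\ge\nu_0$.*

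(ii) *For $x\in H$ and $\nu>0$,*

$$\big((x,\nu\Gamma_\nu x),\ (F(\nu)x,-\Gamma_\nu x)\big)\in\hat K,\qquad \nu\|\Gamma_\nu x\|^2=\langle F(\nu)x,x\rangle. \tag{3.4}$$

**Proof.** a) Choose a polynomial $\Phi$, whose coefficients are bounded linear operators on $H$, such that $\|\Phi(s)-N(s)-\frac\delta2I\|\le\frac\delta4$ on $[0,1]$. Let $H_{\mathbb C}$ be the complexification of $H$, or $H$ itself if $\mathbb K=\mathbb C$. On $[0,1]$ we have $\Phi+\Phi^*\ge\frac\delta2I$. So there is $\alpha\in(0,1)$ such that $\Phi(s)+\Phi(s)^*\ge0$ on $H_{\mathbb C}$ for every complex $s$ within $\alpha\pi/2$ of $[0,1]$.

For $\sigma>0$ and $\operatorname{Re}\zeta\ge0$, put

$$\theta(\zeta):=\frac1{1+(\zeta/\sigma)^\alpha},\qquad F(\zeta):=\Phi(\theta(\zeta)).$$

If $(\zeta/\sigma)^\alpha=re^{i\varphi}$ with $|\varphi|\le\alpha\pi/2$, then $|\theta(\zeta)-(1+r)^{-1}|\le|\varphi|$. Hence $F+F^*\ge0$ on the closed right half-plane. The function $F$ is bounded and continuous there, and holomorphic in the interior. Property (i) holds once $\sigma$ is small enough.

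b) Identify $L^2(\mathbb R;H_{\mathbb C})$, viewed as a Hilbert space over $\mathbb K$, with a closed subspace of $W$ of infinite codimension. Define

$$(\Gamma_\nu x)(s):=\frac{(F(is)+F(is)^*)^{1/2}x}{\sqrt{2\pi}\,(\nu-is)}.$$

Cauchy's formula gives

$$\frac1{2\pi}\int_{\mathbb R}\frac{F(is)\,ds}{(\nu-is)(\mu+is)}=\frac{F(\nu)}{\nu+\mu}\qquad(\nu,\mu>0).$$

Exchange $\nu$ and $\mu$ in this identity, take adjoints, and add the two identities. We obtain

$$(\nu+\mu)\langle\Gamma_\nu x,\Gamma_\mu x'\rangle=\langle F(\nu)x,x'\rangle+\langle x,F(\mu)x'\rangle.$$

This contains the equality in (3.4). It also shows that $\langle\hat q,\hat b\rangle=0$ for every $(\hat b,\hat q)$ in the linear span of the pairs in (3.4). Therefore $\hat b+\hat q\mapsto\hat b-\hat q$ is a well-defined linear isometry between two subspaces of $\hat H$. Both have orthogonal complements of infinite dimension, so the isometry extends to a unitary operator. We take this extension as the Cayley transform of $\hat K$. □

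## 4. The variational sums $A+_vK$. Characterization.

**Theorem 4.1.** *Let $A$ and $C$ be maximal monotone operators on a separable Hilbert space of infinite dimension, and let $A$ have a partially compact resolvent. The following are equivalent:*

(i) *$C=A+_vK$ for some skew-adjoint operator $K$;*

(ii) *$C=A+_vB$ for some maximal monotone $B$ with linear graph;*

(iii) *there is a continuous path $P:[0,\infty)\to\mathcal M$ such that $A+P(t)\to C$ as $t\to\infty$.*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) with $P(t):=B_{1/(1+t)}$.

Assume (iii). Fix a dense sequence $(z_j)_{j\ge1}$ in $H$, and put $\varepsilon_n:=2^{-n}$. For $(\lambda,M)\in[0,1]\times\mathcal M$ set

$$R(\lambda,M):=(I+A_\lambda+M)^{-1},\qquad E_j(\lambda,M):=\|R(\lambda,M)z_j-J^Cz_j\|.$$

By Lemma 2.1, $R(\lambda,M)z_j$ is continuous in $(\lambda,M)$. Call $M$ *$n$-accurate* if $E_j(0,M)<\varepsilon_n$ for all $j\le n$. Choose $0=t_0<t_1<\cdots$ such that $P(t)$ is $n$-accurate for $t\ge t_n$.

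We construct skew-adjoint relations $K^n$ on $H$ with Cayley transforms $\Theta_n$, numbers $\eta_n\in(0,\varepsilon_n]$, and finite sets $Y_0\subseteq Y_1\subseteq\cdots$ in $H$. Writing $M_n:=(K^n)_{\eta_n}$, we require the following for all $j\le n$, $\lambda\in[0,1]$ and $y\in Y_n$:

- **(A$_n$)** every operator of the segment $[M_n,P(t_n)]$ is $n$-accurate;
- **(B$_n$)** $\lambda\langle M_nu,u\rangle<\varepsilon_n^2$ for $u=R(\lambda,M_n)z_j$;
- **(C$_n$)** $z_j\in Y_n$, $\ \operatorname{dist}(z_j,J^{K^n}Y_n)<\varepsilon_n$, and $5\sqrt{\eta_n}\,\|y\|<\varepsilon_n$;
- **(D$_n$)** $E_j(\lambda,M_{n+1})<E_j(\lambda,M_n)+2\varepsilon_n$;
- **(E$_n$)** $\|\Theta_{n+1}^{\pm1}y-\Theta_n^{\pm1}y\|<\varepsilon_n$.

Start with $K^0=0$, $\eta_0=1$ and $Y_0=\emptyset$. Suppose that (A$_n$), (B$_n$) and (C$_n$) hold.

a) *Choice of a relation on $\hat H$.* Let $N:[0,1]\to\mathcal M$ run along the segment from $M_n$ to $P(t_n)$, and then along $P$ up to $P(t_{n+1})$. All its values are $n$-accurate. The inequalities

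$$E_j(\lambda,M)<E_j(\lambda,M_n)+\varepsilon_n,\qquad \lambda\langle Mu,u\rangle<\varepsilon_n^2\quad\text{for }u=R(\lambda,M)z_j,\ j\le n, \tag{4.5}$$

define an open subset of $[0,1]\times\mathcal M$. It contains the compact sets $\{0\}\times N([0,1])$ and $[0,1]\times\{M_n\}$. Hence there are $\lambda_0\in(0,1]$ and $\delta>0$ such that (4.5) holds in each of the two cases

$$\lambda\le\lambda_0\ \text{ and }\ \operatorname{dist}(M,N([0,1]))\le2\delta;\qquad\quad \lambda\le1\ \text{ and }\ \|M-M_n\|\le2\delta. \tag{4.6}$$

Decrease $\delta$ so that every $M\in\mathcal M$ within $2\delta$ of $P(t_{n+1})$ is $(n+1)$-accurate, and so that

$$2\Big(\delta+\eta_n+\sqrt{(1+\delta)^2\eta_n+\delta}\Big)\le5\sqrt{\eta_n}.$$

Lemma 3.3, with $\nu_0:=\lambda_0/2$, provides $F$, $\Gamma_\nu$ and $\hat K$. Let $\hat\Theta$ be the Cayley transform of $\hat K$.

b) *The relation $\hat K$ is close to $K^n$.* Let $y\in H$ and $x:=J^{F(1)}y$. By (3.4), $J^{\hat K}(y,0)=(x,\Gamma_1x)$. We have $\|F(1)-M_n\|\le\delta$, and both $\|x\|$ and $\|F(1)x\|$ are at most $\|y\|$. Using (2.2) we get

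$$\|x-J^{K^n}y\|\le(\delta+\eta_n)\|y\|$$

and

$$\|\Gamma_1x\|^2=\langle F(1)x,x\rangle\le\eta_n\|M_nx\|^2+\delta\|y\|^2\le\big((1+\delta)^2\eta_n+\delta\big)\|y\|^2.$$

It follows that

$$\|\hat\Theta^{\pm1}(y,0)-(\Theta_n^{\pm1}y,0)\|\le5\sqrt{\eta_n}\,\|y\|. \tag{4.7}$$

The estimate for the inverses is obtained from the other one by replacing $y$ with $\Theta_n^{-1}y$ and applying $\hat\Theta^{-1}$.

By (3.4) again, $\nu\Gamma_\nu x\to0$ as $\nu\to0$ for every $x\in H$. So $H\oplus\{0\}$ lies in the closure of $D(\hat K)$, and we can choose $\hat y_j\in\hat H$ with

$$\|J^{\hat K}\hat y_j-(z_j,0)\|<\varepsilon_{n+1}\qquad(j\le n+1). \tag{4.8}$$

c) *Choice of $\eta_{n+1}$.* For $\eta\in(0,1]$ and $\lambda\in[0,1]$ put

$$\kappa:=\frac\lambda{1+\lambda},\qquad\nu:=\kappa+\eta,\qquad G(\lambda):=F(\nu)(I+\eta F(\nu))^{-1}\in\mathcal M.$$

We consider only $\eta$ so small that $\|G(\lambda)-F(\kappa)\|\le\delta$ for all $\lambda\in[0,1]$. Then $(\lambda,G(\lambda))$ always falls under one of the cases (4.6), because $\lambda\ge\lambda_0$ implies $\kappa\ge\nu_0$.

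Given $u\in H$, let $b:=(I+\eta F(\nu))^{-1}u$ and $w:=\Gamma_\nu b$. From (3.4),

$$\hat K_\eta(u,\kappa w)=(G(\lambda)u,-w),\qquad\nu\|w\|^2=\langle F(\nu)b,b\rangle\le\langle G(\lambda)u,u\rangle. \tag{4.9}$$

If $\lambda>0$ we have $\kappa+\kappa/\lambda=1$. If $\lambda=0$ we have $\kappa=0$ and $\hat A(u,0)=Au\times W$. In both cases (4.9) yields

$$\hat u_j(\lambda):=(I+\hat A_\lambda+\hat K_\eta)^{-1}(z_j,0)=(u,\kappa w),\qquad\text{where }u=R(\lambda,G(\lambda))z_j.$$

Moreover $\|\kappa w\|^2\le\lambda\nu\|w\|^2\le\lambda\langle G(\lambda)u,u\rangle$. Thus (4.5) gives

$$\|\hat u_j(\lambda)-(J^Cz_j,0)\|<E_j(\lambda,M_n)+2\varepsilon_n\qquad(j\le n,\ \lambda\in[0,1]). \tag{4.10}$$

By (2.2), (4.9) and the inequality $\lambda\le2\nu$, we also have

$$\lambda\langle\hat K_\eta\hat u_j,\hat u_j\rangle=\lambda\eta\big(\|G(\lambda)u\|^2+\|w\|^2\big)\le\eta\big(\|G(\lambda)u\|^2+2\langle G(\lambda)u,u\rangle\big). \tag{4.11}$$

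For each $j$ the last bracket is bounded independently of $\lambda$ and $\eta$, since $G(\lambda)$ stays in a compact subset of $\mathcal M$. Now fix $\eta=\eta_{n+1}\le\varepsilon_{n+1}$ so small that:

- the quantity (4.11) is less than $\varepsilon_{n+1}^2$ for $j\le n+1$ and $\lambda\in[0,1]$;
- $5\sqrt\eta\,\|y\|<\varepsilon_{n+1}$ for every $y\in Y_n\cup\{z_{n+1},\hat y_1,\dots,\hat y_{n+1}\}$.

d) *Return to $H$.* With $U_k$ as in Lemma 3.2, set

$$K^{n+1}:=U_k\hat KU_k^*,\qquad Y_{n+1}:=Y_n\cup\{z_{n+1},U_k\hat y_1,\dots,U_k\hat y_{n+1}\}.$$

We show that every sufficiently large $k$ is suitable. Since $U_k^*x\to(x,0)$, conditions (C$_{n+1}$) and (E$_n$) follow from (4.8), (4.7), (C$_n$) and the choice of $\eta$. Next,

$$U_k^*R(\lambda,M_{n+1})z_j=\big(I+(U_k^*AU_k)_\lambda+\hat K_\eta\big)^{-1}U_k^*z_j\to\hat u_j(\lambda)\qquad(k\to\infty).$$

The convergence is uniform in $\lambda\in[0,1]$, because Lemma 2.1 allows $\lambda$ to vary with $k$. Strict inequalities between continuous functions on $[0,1]$ persist under small uniform perturbations. So (4.10) and (4.11) give (D$_n$) and (B$_{n+1}$).

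Finally, write $P':=P(t_{n+1})$ and let $s\in[0,1]$. The operators $(1-s)\hat K_\eta+sU_k^*P'U_k$ are uniformly bounded. At each point of $H\oplus\{0\}$ they converge to $\hat M^s:=(1-s)\hat K_\eta+s(P'\oplus0)$. By (4.9) with $\lambda=0$,

$$(I+\hat A+\hat M^s)^{-1}(z_j,0)=\big(R(0,(1-s)G(0)+sP')z_j,\ 0\big).$$

This point lies in $H\oplus\{0\}$, so Lemma 2.1 applies. It shows that, uniformly in $s$,

$$E_j(0,(1-s)M_{n+1}+sP')\to E_j(0,(1-s)G(0)+sP')\qquad(k\to\infty).$$

The operator $(1-s)G(0)+sP'$ is within $2\delta$ of $P'$, hence $(n+1)$-accurate. This gives (A$_{n+1}$) and completes the induction.

e) *Passage to the limit.* By (C$_n$) and (E$_n$), the sequences $\Theta_n$ and $\Theta_n^{-1}$ converge at every $z_j$, hence pointwise on $H$. The limit of $\Theta_n$ is therefore unitary. Let $K$ be the corresponding skew-adjoint relation.

For $y\in Y_n$ we have $\|J^Ky-J^{K^n}y\|\le\varepsilon_n$. So $\operatorname{dist}(z_j,D(K))<2\varepsilon_n$ for all $n\ge j$. Thus $D(K)$ is dense, and $K$ is a skew-adjoint operator.

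By (2.2), $M_n\to K$. For $\lambda>0$ the operator $A_\lambda$ is continuous, so $A_\lambda+M_n\to A_\lambda+K$. Summing (D$_n$), (D$_{n+1}$), … we obtain

$$\|(I+A_\lambda+K)^{-1}z_j-J^Cz_j\|\le E_j(\lambda,M_n)+4\varepsilon_n\qquad(j\le n,\ 0<\lambda\le1).$$

As $\lambda\to0$, the right-hand side tends to $E_j(0,M_n)+4\varepsilon_n<5\varepsilon_n$. Since $n$ is arbitrary and $(z_j)$ is dense, $A_\lambda+K\to C$. By (iii) we have $D(C)\subseteq\overline{D(A)}$, and Lemma 2.2 gives $A+_vK=C$. □

## 5. The case of linear operators: $\langle Cx,x\rangle\ge\bar q_A(x)$

For a densely defined linear maximal monotone operator $A$, let $q_A(x):=\langle Ax,x\rangle$ on $D(A)$ and $q_A:=+\infty$ elsewhere. Let $\bar q_A$ be the lower semicontinuous hull of $q_A$. It is the closure of the regular part of $q_A$ in the sense of Simon [20].

**Theorem 5.1.** *Let $A$ and $C$ be densely defined linear maximal monotone operators on a separable Hilbert space, with $A$ unbounded. The following are equivalent:*

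(i) *$C=A+_vK$ for some skew-adjoint operator $K$;*

(ii) *$C=A+_vB$ for some maximal monotone operator $B$, linear or not;*

(iii) *$\langle Cx,x\rangle\ge\bar q_A(x)$ for every $x\in D(C)$.*

**Proof.** a) Clearly (i) implies (ii). Assume (ii) and let $x\in D(C)$. There are points $(x_\mu,y_\mu)$ and $(x'_\mu,y'_\mu)$ of $A+B_\mu$ which tend to $(x,Cx)$ and $(0,0)$. Since $B_\mu$ is monotone,

$$q_A(x_\mu-x'_\mu)\le\langle y_\mu-y'_\mu,\,x_\mu-x'_\mu\rangle.$$

Letting $\mu\to0$ gives (iii).

b) The operator $A$ has a partially compact resolvent. Indeed, the range $D(A)$ of $J^A$ is not closed, by the closed graph theorem. Hence the range of $(J^A)^*$ is not closed, and $(J^A)^*$ is not bounded below on any closed subspace of finite codimension. So there is an orthonormal sequence $(w_i)$ with $\|(J^A)^*w_i\|\le2^{-i}$. If $Q$ projects onto its closed span, then $QJ^A$ is Hilbert–Schmidt.

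c) Let $\bar q_A(x)<\infty$. A *recovery curve* for $x$ is a curve $a:[0,\infty)\to D(A)$, continuous for the graph norm, such that $a(t)\to x$ and $q_A(a(t))\to\bar q_A(x)$. Since $q_A$ is convex, we obtain one by piecewise affine interpolation of a sequence having these two limits.

Let $a,a'$ be recovery curves for $x,x'$. The parallelogram law gives

$$q_A(a+a')+q_A(a-a')\to2\bar q_A(x)+2\bar q_A(x').$$

Hence $\bar q_A(x+x')+\bar q_A(x-x')\le2\bar q_A(x)+2\bar q_A(x')$. The same inequality applied to the pair $x\pm x'$ shows that equality holds. As $\liminf q_A(a\pm a')\ge\bar q_A(x\pm x')$, the curves $a\pm a'$ are recovery curves for $x\pm x'$. So linear combinations of recovery curves are recovery curves.

d) Assume (iii). Let $(x_j)$ be the image under $J^C$ of an orthonormal basis, and let $y_j:=Cx_j$. The $x_j$ are linearly independent, and the pairs $(x_j,y_j)$ span a dense subspace of $C$. Take recovery curves $a_j$ for $x_j$. For $\gamma\in\mathbb K^m$, put $x:=\sum\gamma_jx_j$ and $a:=\sum\gamma_ja_j(t)$. By c),

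$$\langle Cx+\rho a-Aa,\,a\rangle\to\langle Cx,x\rangle-\bar q_A(x)+\rho\|x\|^2\ge\rho\|x\|^2\qquad(t\to\infty).$$

The left-hand side is a quadratic form in the finite-dimensional variable $\gamma$, and it increases with $\rho$. So there are times $t_m$, increasing to $\infty$, such that it is positive definite for $t\ge t_m$ and $\rho\ge1/(m+1)$.

Let $\rho(t)$ be piecewise affine with $\rho(t_m)=1/m$. Lemma 2.3 applies with $p_j:=Aa_j$ and $c_j:=y_j+\rho(t)a_j-Aa_j$. For the resulting path, $\liminf(A+P(t))$ is a closed linear subspace containing every $(x_j,y_j)$, so it contains $C$. Theorem 4.1 gives (i). □

**Corollary 5.2.** *Let $A$ be an unbounded skew-adjoint operator on a separable Hilbert space. Every densely defined linear maximal monotone operator equals $A+_vK$ for some skew-adjoint operator $K$.*

**Proof.** Here $\bar q_A=0$. □

Unboundedness cannot be dropped. If $A$ is bounded and skew-adjoint, then $A+_vK=A+K$ by [3; Theorem 6.1], and this operator is skew-adjoint.

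## 6. The case of subdifferentials: $C=\partial f+_vK$

In this section $H$ is real. For square matrices, not necessarily symmetric, $X\succeq Y$ means that the quadratic form of $X-Y$ is nonnegative.

Fix vectors $d_k,b_k$ $(k\ge1)$ forming an orthonormal system. Write $\alpha_k(x):=\langle x,d_k\rangle$ and $\beta_k(x):=\langle x,b_k\rangle$, and put

$$\psi_k(x):=\frac{k^3}2\Big[\big(\alpha_k(x)-\tfrac1k\big)_+^2+\beta_k(x)^2\Big],\qquad\Psi:=\sum_k\psi_k.$$

The directions $b_k$ provide compactness.

**Lemma 6.1.** *Let $f$ be convex, lower semicontinuous and proper, with $f\ge\Psi+\ell$ for some continuous affine function $\ell$. Then $\partial f$ has a partially compact resolvent.*

**Proof.** Fix $x_0\in\operatorname{dom}f$. When $z$ stays bounded, so does $u:=J^{\partial f}z$, and $f(u)\le f(x_0)+\frac12\|x_0-z\|^2$. Hence $\sum k^3\beta_k(u)^2$ stays bounded. Take for $Q$ the projection onto the closed span of the $b_k$. □

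The directions $d_k$ provide the nonlinearity. They play the part of diodes attached to a linear passive network, a device familiar from circuit theory [14]. For a finite linear combination $h$ of the $d_k$ we write

$$\Lambda h:=\sum_k\nabla\psi_k(h)=\sum_kk^3\big(\alpha_k(h)-\tfrac1k\big)_+d_k.$$

We also put $\chi(r):=\min(1,r_+)$.

**Proposition 6.2.** *Let $A$ and $C$ be maximal monotone, and let $(x_j,y_j)$ be a dense sequence in $C$. Suppose that for each $j$ there is a continuous curve $(v_j(t),\pi_j(t))$, defined for large $t$, such that $v_j(t)\to x_j$ and the following hold.*

(i) *The vectors $v_j(t)$ and $\pi_j(t)$ are orthogonal to $d_k$ for $k>t+1$. For every finite linear combination $h$ of these $d_k$,*

$$(v_j(t)+h,\ \pi_j(t)+\Lambda h)\in A.$$

(ii) *For each $m$ there is an $m\times m$ matrix $G^m=(G_{ij})$, with $G_{ii}\ge0$ and $G_{ij}+G_{ji}\le G_{ii}+G_{jj}$, such that*

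$$\big(\langle y_i-\pi_i(t),\,v_j(t)\rangle\big)_{i,j\le m}\succeq G^m-o(1)I\qquad(t\to\infty).$$

*Then $A+P(t)\to C$ for some continuous path $P:[0,\infty)\to\mathcal M$.*

**Proof.** Set $y_j(t):=y_j-\sum_k\chi(k-t)\alpha_k(y_j)d_k$. This curve is continuous, tends to $y_j$, and is orthogonal to $d_k$ for $k>t+1$. Let $X_{ij}(t):=\langle y_i(t)-\pi_i(t),v_j(t)\rangle$. Choose $\tau_1<\tau_2<\cdots$ tending to $\infty$ such that, for $t\ge\tau_m$, the first $m$ curves are defined and

$$(X_{ij}(t))_{i,j\le m}\succeq G^m-m^{-2}I. \tag{6.12}$$

a) *A small correction which cancels $G^m$.* Fix $m$ and put $\rho:=1/m$. Define

$$Z_{ii}:=G_{ii}+\rho^2,\qquad Z_{ij}:=\tfrac12(G_{ij}+G_{ji}+G_{ii}-G_{jj})\quad(i\ne j).$$

Then $Z_{ii}>0$ and $Z_{ij}\le Z_{ii}$, and $Z$ has the same quadratic form as $G^m+\rho^2I$.

Choose $2m$ distinct indices $k_1,\dots,k_m,l_1,\dots,l_m$, all larger than $\tau_{m+1}+1$ and not used for smaller values of $m$. For $\sigma\in[0,2]$ put $r:=\min(\sigma,1)$ and $s:=(\sigma-1)_+$. For $j\le m$ define

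$$e_j^m(\sigma):=-2r\rho\,d_{l_j},\qquad h_j^m(\sigma):=e_j^m(\sigma)+r\sum_{i\le m}\frac{Z_{ij}}{k_iZ_{ii}}\,d_{k_i}+s\,\frac{Z_{jj}}{k_j^2}\,d_{k_j}.$$

We take the $k_i$ so large that $Z_{ii}^2\le\rho^2k_i$ and $\|h_j^m(\sigma)\|\le3\rho$ for all $\sigma$.

For $i\ne j$, the coordinate of $h_j^m$ along $d_{k_i}$ is at most $1/k_i$. Also $r=1$ whenever $s>0$. Hence $\Lambda h_j^m=sk_jZ_{jj}d_{k_j}$, and

$$\langle e_i^m-\Lambda h_i^m,\,h_j^m\rangle=\Big(4r^2\rho^2-\frac{s^2Z_{ii}^2}{k_i}\Big)\delta_{ij}-sZ_{ij}.$$

Since $s^2\le s\le r^2$, we conclude that

$$\big(\langle e_i^m-\Lambda h_i^m,\,h_j^m\rangle\big)_{i,j\le m}\succeq s\,(2m^{-2}I-G^m). \tag{6.13}$$

b) *Passing from one correction to the next.* During a first part of phase $m$, the variable $t$ increases from $\tau_m$ to $\tau_{m+1}$ while $(\sigma,\sigma')=(2,0)$. During a second part, $t=\tau_{m+1}$ and $(\sigma,\sigma')$ follows the broken line

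$$(2,0)\to(2,1)\to(1,2)\to(0,2).$$

The weights $s=(\sigma-1)_+$ and $s'=(\sigma'-1)_+$ always satisfy $s+s'=1$, and $s'>0$ only if $t=\tau_{m+1}$. For $j\le m$ put $h_j:=h_j^m(\sigma)+h_j^{m+1}(\sigma')$ and

$$a_j:=v_j(t)+h_j,\qquad p_j:=\pi_j(t)+\Lambda h_j,\qquad c_j:=y_j(t)+e_j^m(\sigma)+e_j^{m+1}(\sigma')-p_j.$$

By (i), $(a_j,p_j)\in A$. These curves match at the junction of consecutive phases. As $m\to\infty$ we have $a_j\to x_j$ and $p_j+c_j\to y_j$.

The two corrections involve disjoint sets of vectors $d_k$, all orthogonal to $v_j(t)$, $\pi_j(t)$ and $y_j(t)$. Restricting all matrices to indices at most $m$, we deduce from (6.13) and (6.12) that

$$\begin{aligned}(\langle c_i,a_j\rangle)&\succeq s\big(X(t)-G^m+2m^{-2}I\big)+s'\big(X(t)-G^{m+1}+2(m+1)^{-2}I\big)\\&\succeq(m+1)^{-2}I.\end{aligned}$$

So Lemma 2.3 applies, with phase $m$ as the interval $[t_m,t_{m+1}]$. The lower limit of $A+P(t)$ is closed and contains every $(x_j,y_j)$, hence it contains $C$. □

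We first treat operators for which the function $\Psi$ itself is enough.

**Theorem 6.3.** *Let $S$ be an unbounded nonnegative self-adjoint operator on a separable real Hilbert space. There is a convex lower semicontinuous function $\Psi\ge0$, with $\Psi(0)=0$, which has the following property. If $C$ is maximal monotone, $0\in C0$, $D(C)\subseteq D(S^{1/2})$ and*

$$\langle y-y',x-x'\rangle\ge\|S^{1/2}(x-x')\|^2\qquad\text{for all }(x,y),(x',y')\in C, \tag{6.14}$$

*then $C=\partial\Psi+_vK$ for some skew-adjoint operator $K$. The domains of both summands contain $0$.*

**Proof.** Choose unit vectors $d_k,b_k$ in spectral subspaces of $S$ which correspond to pairwise disjoint sets, the two sets of index $k$ lying in $[k^3,\infty)$. Then

$$\sum_kk^3\big(\alpha_k(x)^2+\beta_k(x)^2\big)\le\|S^{1/2}x\|^2\qquad(x\in D(S^{1/2})). \tag{6.15}$$

Let $\Psi$ be defined as above. By Lemma 6.1 and Theorem 4.1, it suffices to check the hypotheses of Proposition 6.2 for $A=\partial\Psi$. Given a dense sequence $(x_j,y_j)$ in $C$, put

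$$v_j(t):=x_j-\sum_k\chi(k-t)\big(\alpha_k(x_j)d_k+\beta_k(x_j)b_k\big),\qquad\pi_j(t):=\sum_k\nabla\psi_k(v_j(t)).$$

The last sum is finite. Condition (i) follows by adding the subgradient inequalities of the functions $\psi_k$ at $v_j(t)+h$.

By (6.15) and dominated convergence,

$$\langle y_i-\pi_i(t),v_j(t)\rangle\to G_{ij}:=\langle y_i,x_j\rangle-\sum_k\langle\nabla\psi_k(x_i),x_j\rangle.$$

Inequality (6.15) also gives

$$\sum_k\langle\nabla\psi_k(x_i)-\nabla\psi_k(x_j),\,x_i-x_j\rangle\le\|S^{1/2}(x_i-x_j)\|^2.$$

Together with (6.14), this yields $G_{ij}+G_{ji}\le G_{ii}+G_{jj}$. The same computation with $(0,0)$ in place of $(x_j,y_j)$ yields $G_{ii}\ge0$. This proves (ii). □

To reach all maximal monotone operators, we modify $\Psi$ so that any finite number of its terms can be switched off by a small displacement.

**Theorem 6.4.** *Let $H$ be a separable real Hilbert space of infinite dimension. There is a convex lower semicontinuous proper function $f$ on $H$ such that every maximal monotone operator $C$ on $H$ satisfies*

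$$C=\partial f+_vK$$

*for some skew-adjoint operator $K$.*

**Proof.** a) *The function.* Take an orthonormal basis consisting of three sequences $(d_k)$, $(b_k)$, $(w_k)$. Define recursively an increasing sequence $L_n\ge4^n$ and affine functions

$$\ell_n(x):=L_n^2\langle x,w_n\rangle+2L_n,$$

in such a way that

$$\ell_m(x)+\sum_{k<n}\psi_k(x)\le L_n\qquad\text{for }m<n\text{ and }\|x\|\le n. \tag{6.16}$$

Put

$$g_n:=\ell_n+\sum_{k\ge n}\psi_k,\qquad f:=\sup_{n\ge1}g_n.$$

The function $f$ is convex and lower semicontinuous, and it vanishes at $-\sum_k(2/L_k)w_k$. Since $f\ge\ell_1+\Psi$, Lemma 6.1 applies. By Theorem 4.1, it remains to check the hypotheses of Proposition 6.2 for $A=\partial f$.

b) *The curves.* Let $x\in H$. For an integer $n\ge\|x\|+1$, let $v(n)$ be the point $v$ determined as follows:

- its three coordinates of each index $k<n$ are those of $x$;
- $\alpha_k(v)=\beta_k(v)=0$ for $k\ge n$;
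- $\ell_n(v)=L_n$, and $\ell_k(v)=0$ for $k>n$.

Put $\pi(n):=\nabla\ell_n$. On $[n,n+1]$ we join $(v(n),\pi(n))$ to $(v(n+1),\pi(n+1))$ by four successive affine motions of equal duration:

1) move $v$ along $w_{n+1}$ until $\ell_{n+1}(v)=L_n$;
2) keep $v$ fixed, and move $\pi$ from $\nabla\ell_n$ to $\nabla\ell_{n+1}$;
3) move $v$ along $w_{n+1}$ until $\ell_{n+1}(v)=L_{n+1}$;
4) move the three coordinates of index $n$ of $v$ to those of $x$.

Whenever $0\le\ell_k(v)\le L_k$, we have

$$|\langle v,w_k\rangle|\le2/L_k,\qquad\langle\nabla\ell_k,v\rangle\le-L_k. \tag{6.17}$$

In particular $\|v(t)\|\le\|x\|+1\le n$ on $[n,n+1]$, and $v(t)\to x$.

c) *Condition* (i). Let $t\in[n,n+1]$. The required orthogonality is clear, and $g_m(v)=0$ for $m>n+1$. By (6.16):

- during motions 1), 2) and 3), $g_m(v)\le L_n=g_n(v)$ for $m\le n$, and $g_{n+1}(v)=\ell_{n+1}(v)$;
- during motion 4), $g_m(v)\le L_{n+1}=g_{n+1}(v)$ for $m\le n$.

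Thus $\pi$ is at all times a convex combination of vectors $\nabla\ell_m$, with $m\in\{n,n+1\}$, such that

$$g_m(v)=f(v)\qquad\text{and}\qquad\alpha_k(v)=\beta_k(v)=0\ \text{ for all }k\ge m.$$

Fix such an $m$, and let $h$ be a finite linear combination of the $d_k$ with $k>t+1$. Adding $h$ to $v$ increases each function $g_i$ by at most $\Psi(h)$, and it increases $g_m$ by exactly $\Psi(h)$. Hence $g_m(v+h)=f(v+h)$, and

$$\nabla\ell_m+\Lambda h\in\partial g_m(v+h)\subseteq\partial f(v+h).$$

Taking the convex combination, we get $\pi+\Lambda h\in\partial f(v+h)$.

d) *Condition* (ii). Let $(x_j,y_j)$ be dense in $C$, and let $v_j$ be the curve attached to $x_j$. Neither $\pi(t)$ nor $\omega(t):=-\langle\pi(t),v_j(t)\rangle$ depends on $j$, and $\omega(t)\to+\infty$ by (6.17). Therefore

$$\langle y_i-\pi(t),v_j(t)\rangle=\langle y_i,x_j\rangle+\omega(t)+o(1).$$

Given $m$, take $G_{ij}:=\langle y_i,x_j\rangle+c$ with $c:=\max_{i\le m}|\langle y_i,x_i\rangle|$. Then $G_{ii}\ge0$, and $G_{ij}+G_{ji}\le G_{ii}+G_{jj}$ because $C$ is monotone. For large $t$, the matrix all of whose entries equal $\omega(t)-c$ is positive semidefinite. This proves (ii). □

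## 7. The role of the domains

The two domains meet in Theorem 6.3. The next result shows that this cannot be required in Theorem 6.4, even if $f$ is allowed to depend on $C$.

**Proposition 7.1.** *Let $H$ be real, and let $C=\partial f+_vK$, where $f$ is convex, lower semicontinuous and proper and $K$ is a skew-adjoint operator. If $D(C)=H$ and $\operatorname{dom}f\cap D(K)\ne\emptyset$, then $C=\partial f+K$.*

**Proof.** Let $x_0\in\operatorname{dom}f\cap D(K)$ and $(x,y)\in C$. Take $(x_\mu,p_\mu)\in\partial f$ with $x_\mu\to x$ and $p_\mu+K_\mu x_\mu\to y$. Then

$$f(x_\mu)-f(x_0)\le\langle p_\mu,x_\mu-x_0\rangle\le\langle p_\mu+K_\mu x_\mu-K_\mu x_0,\ x_\mu-x_0\rangle.$$

The right-hand side is bounded, since $\|K_\mu x_0\|\le\|Kx_0\|$. So $f(x)<\infty$. Thus $f$ is finite everywhere, hence continuous, and $D(\partial f)=H$. By Rockafellar's sum theorem [18], $\partial f+K$ is maximal monotone. It therefore equals $C$, by [3; Theorem 6.1]. □

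Consequently the two domains are disjoint in every variational decomposition of the operator (1.1). That operator satisfies $C0=0$, and (6.14) with $S=\frac12I$. So the unboundedness of $S$ cannot be dropped from Theorem 6.3.

The dimension must also be infinite. In finite dimension $K$ is bounded and $\partial f+_vK=\partial f+K$, so (1.1) has no variational decomposition in $\mathbb R^2$.

## 8. An example: the Schrödinger and heat equations

We denote by $e^{-tC}$ the contraction semigroup on $\overline{D(C)}$ associated with a maximal monotone operator $C$. We use the following form of Chernoff's theorem, due to Brézis and Pazy [7] (see also [6; chapter IV]). If the maps $T(\lambda):H\to H$ are nonexpansive and $\lambda^{-1}(I-T(\lambda))\to C$ as $\lambda\to0$, then $T(t/n)^nx\to e^{-tC}x$ for $x\in\overline{D(C)}$, uniformly for bounded $t\ge0$.

This theorem applies to variational sums in a standard way. Suppose that $C=A+_vK$ is maximal monotone, with $K$ a skew-adjoint operator, and put $T(\lambda):=J^A_\lambda J^K_\lambda$. Given $(x,y)\in C$, we have $x\in\overline{D(A)}$, and there are $u_\lambda\to x$ with $y_\lambda:=A_\lambda u_\lambda+Ku_\lambda\to y$. The points

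$$x_\lambda:=u_\lambda+\lambda Ku_\lambda=J^A_\lambda u_\lambda+\lambda y_\lambda$$

tend to $x$ and satisfy $\lambda^{-1}(x_\lambda-T(\lambda)x_\lambda)=y_\lambda$. Hence

$$\big(J^A_{t/n}J^K_{t/n}\big)^nx\to e^{-tC}x\qquad(x\in\overline{D(C)}). \tag{8.18}$$

In the setting of Theorem 6.4, every semigroup $e^{-tC}$ is therefore obtained by alternating the proximal map of one fixed convex function with the resolvent of a skew-adjoint operator.

Now take $H=L^2(\mathbb R^N;\mathbb C)$ and $A=-i\Delta$. The skew-adjoint operators are the operators $K=iV$ with $V$ self-adjoint, and the left-hand side of (8.18) is the product of imaginary resolvents which defines Lapidus's modified Feynman integral. When $V\ge0$ and the form sum of $-\Delta$ and $V$ is densely defined, Lapidus [16] proved that this product converges to the unitary group of the form sum. Corollary 5.2 and (8.18) show what can happen without these assumptions.

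**Theorem 8.1.** *Let $e^{-tC}$ be any strongly continuous semigroup of linear contractions on $L^2(\mathbb R^N;\mathbb C)$. There is a self-adjoint operator $V$ such that $(-i\Delta)+_viV=C$ and, for every $u\in L^2(\mathbb R^N;\mathbb C)$,*

$$\lim_{n\to\infty}\Big[\Big(I-\frac{it}n\Delta\Big)^{-1}\Big(I+\frac{it}nV\Big)^{-1}\Big]^nu=e^{-tC}u,$$

*uniformly for bounded $t\ge0$. In particular, $V$ can be chosen so that $(-i\Delta)+_viV=-\Delta$, and the limit is then the heat semigroup.*

The operator $V$ comes from the construction of section 4. We do not claim that it is a multiplication operator.

## References

[1] E. Asplund: A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1–9, 1970.

[2] H. Attouch: Variational Convergence for Functions and Operators, Pitman, London, 1984.

[3] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1, 1–29, 1994.

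[4] H. H. Bauschke, X. Wang, L. Yao: On Borwein–Wiersma decompositions of monotone linear relations, SIAM J. Optim. 20, 2636–2652, 2010.

[5] J. M. Borwein, H. Wiersma: Asplund decomposition of monotone operators, SIAM J. Optim. 18, 946–960, 2007.

[6] H. Brézis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[7] H. Brézis, A. Pazy: Convergence and approximation of semigroups of nonlinear operators in Banach spaces, J. Funct. Anal. 9, 63–74, 1972.

[8] P. R. Chernoff: Product formulas, nonlinear semigroups, and addition of unbounded operators, Mem. Amer. Math. Soc. 140, 1974.

[9] A. Figotin, J. H. Schenker: Spectral theory of time dispersive and dissipative systems, J. Stat. Phys. 118, 199–263, 2005.

[10] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59–65, 1988.

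[11] Y. García: New properties of the variational sum of monotone operators, J. Convex Anal. 16, 767–778, 2009.

[12] Y. García, M. Lassonde: Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20, 61–73, 2012.

[13] N. Ghoussoub: A variational theory for monotone vector fields, J. Fixed Point Theory Appl. 4, 107–135, 2008.

[14] W. P. M. H. Heemels, J. M. Schumacher, S. Weiland: Linear complementarity systems, SIAM J. Appl. Math. 60, 1234–1269, 2000.

[15] E. Krauss: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9, 1381–1399, 1985.

[16] M. L. Lapidus: Product formula for imaginary resolvents with application to a modified Feynman integral, J. Funct. Anal. 63, 261–275, 1985.

[17] J. P. Revalski, M. Théra: Generalized sums of monotone operators, C. R. Acad. Sci. Paris Sér. I Math. 329, 979–984, 1999.

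[18] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149, 75–88, 1970.

[19] H. Shugart: Acyclic monotone operators are not closed under addition, arXiv:2604.22570, 2026.

[20] B. Simon: A canonical decomposition for quadratic forms with applications to monotone convergence theorems, J. Funct. Anal. 28, 377–385, 1978.

[21] B. Sz.-Nagy, C. Foiaş: Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
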